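# Sharp Approximation Bounds for Quadratic Maximization with Sums of Sign-Structured Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximizing $x^TQx$ when the vector of squares $x^2$ is confined to a compact convex set. The semidefinite programming (SDP) relaxation is known to be exact if the off-diagonal entries of $Q$ become nonnegative after some variables change sign. We ask what happens when $r$ positive semidefinite matrices of this kind are added, each with its own sign changes. The worst-case ratio of the relaxation is exactly $1/\sqrt2$ for $r=2$, and it is $2/\pi+\Theta(r^{-1}e^{-r/2})$ in general. If $Q=B^TB$ and the rows of $B$ lie in $r$ orthants, the ratio is $1/(r\sin\frac{\pi}{2r})$ for $r\le5$, and $2/\pi+\Theta(r^{-3/4}e^{-\sqrt{\pi r/2}})$ in general. For a sum of two positive semidefinite matrices, one with nonnegative and one with nonpositive off-diagonal entries, the ratio is exactly $\alpha/(2-\alpha)=0.7834\cdots$, where $\alpha$ is the Goemans–Williamson constant. For binary variables, fixed $r$ and given sign changes, a randomized polynomial-time algorithm comes arbitrarily close to each of these ratios, and exceeding them by any constant is Unique Games hard.

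**Key words:** quadratic maximization, semidefinite programming relaxation, sign pattern, little Grothendieck inequality, performance ratio.

**AMS subject classification:** 90C20, 90C22, 68W25.

## 1 Introduction

Goemans and Williamson [10] showed that randomized rounding of an SDP relaxation approximates the max-cut problem within the ratio $\alpha=0.87856\cdots$. Nesterov [17] replaced the graph Laplacian by an arbitrary positive semidefinite matrix and obtained the ratio $2/\pi=0.63661\cdots$, the constant of the little Grothendieck inequality. Both constants are sharp for the relaxation (see [7, 4]), and both are matched by hardness results [12, 13, 5]. The bound $2/\pi$ can be improved by a term that vanishes as the dimension, or the rank of the SDP solution, grows [4, 9, 11]. Dimension-free improvements need structure in the matrix. Friedland and Lim [8] study the resulting constants under the name of conic Grothendieck constants.

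One useful kind of structure concerns the off-diagonal (OD) signs. Zhang [23] proved that the relaxation is exact for OD-nonnegative matrices, and that it has ratio at least $\alpha$ for positive semidefinite OD-nonpositive matrices. In both cases it suffices that the condition hold after some variables change sign, and the matrix is then called *almost* OD-nonnegative or *almost* OD-nonpositive.

Xu and Zhang [22] considered sums of matrices of the two signs. They proved the ratio $\alpha$ on $\mathrm{cone}(M^+\cup M^-)$. Here $M^-$ consists of the positive semidefinite OD-nonpositive matrices, and $M^+$ is obtained from $M^-$ by reversing all off-diagonal signs. The class $M^+$ contains only a small part of the matrices for which the relaxation is exact. For example, it misses the $3\times3$ all-one matrix. This suggests the following question.

*How good is the relaxation for a sum of positive semidefinite objectives, when each summand satisfies one of Zhang's sign conditions and nothing more?*

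The two conditions behave very differently. Sums of almost OD-nonpositive matrices never leave the cone of Xu and Zhang, so they keep the ratio $\alpha$. On the other hand, every matrix $aa^T$ is almost OD-nonnegative. Sums of exactly solvable objectives therefore exhaust the positive semidefinite cone, and the ratio must fall from $1$ to $2/\pi$ as the number $r$ of summands grows. As far as we know, no dimension-free bound better than $2/\pi$ was available even for $r=2$. We obtain the following worst-case ratios.

| Objective matrix (all summands positive semidefinite) | Worst-case ratio |
|---|---|
| OD-nonnegative plus OD-nonpositive | $\alpha/(2-\alpha)$ |
| two almost OD-nonnegative summands | $1/\sqrt2$ |
| $r$ almost OD-nonnegative summands | $2/\pi+\Theta(r^{-1}e^{-r/2})$ |
| $B^TB$, rows of $B$ in $r\le5$ orthants | $1/(r\sin\frac{\pi}{2r})$ |
| $B^TB$, rows of $B$ in $r$ orthants | $2/\pi+\Theta(r^{-3/4}e^{-\sqrt{\pi r/2}})$ |

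In Section 2 we express the ratio for every $r$ as an extremal problem over measures on $[-1,1]$. We also show that it is the threshold of approximability when the sign changes are given, assuming the Unique Games Conjecture. This correspondence between rounding, integrality gaps and hardness follows the pattern of O'Donnell and Wu [18] and Raghavendra [20]. The additional task here is to build instances that split into only $r$ summands of the required kind. In Section 3 we derive the exact constants from an inequality between the even and odd parts of a function on Gaussian space. In Section 4 we find the two asymptotic rates. A proof of the Unique Games Conjecture has been announced in [19]. We do not use it, but it turns our hardness statements into NP-hardness.

Throughout, $\mathbf 1$ is the all-one vector, $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, and $X^{\circ m}$ is the entrywise $m$-th power of $X$. A correlation matrix is a matrix $X\succeq0$ with unit diagonal. For $\sigma\in\{-1,1\}^n$ we write $A^\sigma=[\sigma_i\sigma_jA_{ij}]$. Measures are finite, nonnegative and supported on $[-1,1]$. The $m$-th moment of $\nu$ is $\nu_m$, so $\nu_0$ is its mass, and $\delta_t$ is the unit mass at $t$. The letters $c,C$ denote positive absolute constants that may change from line to line.

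## 2 Sums of sign-structured matrices and their approximation

Let $\mathcal F\subseteq\Re^n_+$ be nonempty, compact and convex. The problem and its relaxation are

$$(QP)\qquad\text{maximize } x^TQx\quad\text{subject to } x^2\in\mathcal F,$$

$$(R)\qquad\text{maximize } \langle Q,Z\rangle\quad\text{subject to } \mathrm{diag}(Z)\in\mathcal F,\ Z\succeq0,$$

with optimal values $v(QP)$ and $v(R)$. A matrix is *doubly nonnegative* if it is positive semidefinite and entrywise nonnegative. It is *completely positive* if it is a sum of matrices $aa^T$ with $a\ge0$.

**Definition 2.1** *The class $\mathcal D_r$ consists of the matrices*
$$Q=\sum_{s=1}^rA_s^{\sigma_s},\qquad\sigma_1,\dots,\sigma_r\in\{-1,1\}^n,$$
*with every $A_s$ doubly nonnegative. In the subclass $\mathcal C_r$, every $A_s$ is completely positive. The class $\mathcal M$ consists of the matrices $A+M$ with $A$ doubly nonnegative and $M\in M^-$.*

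Thus $\mathcal D_r$ is the class of sums of $r$ positive semidefinite almost OD-nonnegative matrices, and $\mathcal C_r$ is the class of matrices $B^TB$ with the rows of $B$ in $r$ closed orthants. By [22, Lemma 2.6], $\mathcal M$ contains $\mathrm{cone}(M^+\cup M^-)$.

**Definition 2.2** *For a class $\mathcal K$, let $\beta(\mathcal K)$ be the infimum of $v(QP)/v(R)$ over all $n$, all $\mathcal F$ and all $Q\in\mathcal K$ with $v(R)>0$.*

A solution of $(R)$ can be written as $Z=DXD$, where $D$ is nonnegative diagonal and $X$ is a correlation matrix. The matrix $DQD$ lies in the same class as $Q$, with the same sign vectors, and $Dx$ is feasible for $(QP)$ for every $x\in\{-1,1\}^n$. So we may take $\mathcal F=\{\mathbf 1\}$ from now on.

We first deal with sums of the other sign. The next statement is a direct consequence of a theorem of Boman, Chen, Parekh and Toledo [2]. It also answers the two membership questions raised in [22, Section 2]. Let $\widehat Q$ have diagonal entries $q_{ii}$ and off-diagonal entries $-|q_{ij}|$.

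**Proposition 2.3** *For symmetric $Q$ the following are equivalent: $Q\in\mathrm{cone}(M^+\cup M^-)$; $Q$ is a sum of positive semidefinite almost OD-nonpositive matrices; $\widehat Q\succeq0$. In particular, the cone is invariant under $Q\mapsto Q^\sigma$.*

**Proof:** By [2], $\widehat Q\succeq0$ if and only if $Q$ is a sum of matrices $aa^T$ in which each $a$ has at most two nonzero entries. Each such summand lies in $M^+\cup M^-$ and is almost OD-nonpositive. Conversely, the same theorem shows that $\widehat Q\succeq0$ defines a convex cone, and this cone contains the generators of the other two. □

Equip $\Re^k$ with the standard Gaussian measure. Let $W_m(g)$ be the squared norm of the degree $m$ part of the Hermite expansion of $g$. For $t\in[-1,1]$, the noise operator $U_t$ multiplies that part by $t^m$. It is an averaging operator, and
$$\langle g,U_tg\rangle=\sum_mt^mW_m(g)=\mathbb E\,g(z)g(z')$$
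for standard Gaussian vectors $z,z'$ with correlation $t$. Let $\mathcal G$ be the set of measurable functions $g:\Re^k\to[-1,1]$, with $k$ arbitrary. The numbers $c_m=W_m(\mathrm{sign})$ vanish for even $m$ and satisfy
$$\frac2\pi\arcsin t=\sum_mc_mt^m,\qquad c_1=\frac2\pi,\qquad c_m=\Theta(m^{-3/2})\ \text{ for odd }m.$$

For a measure $\mu$, let $\mu*\mu$ be the image of $\mu\otimes\mu$ under $(s,t)\mapsto st$. Its moments are $\mu_m^2$.

**Definition 2.4** *A measure $\nu$ with $\nu_1>0$ is admissible for $\mathcal D_r$ if all its moments are nonnegative. It is admissible for $\mathcal C_r$ if it is a finite sum of measures $\mu*\mu$. We put*
$$\Psi_\nu(g)=\sum_{m\text{ odd}}\nu_mW_m(g)+\frac1r\sum_{m\text{ even}}\nu_mW_m(g),\qquad S_r(\nu)=\sup_{g\in\mathcal G}\Psi_\nu(g).$$

In the rest of this section, $\mathcal K$ is $\mathcal D_r$ or $\mathcal C_r$.

Every $g\in\mathcal G$ defines a rounding procedure, a variant of that of Feige and Langberg [6]. Write $X_{ij}=v_i^Tv_j$ with unit vectors $v_i$. Draw a standard Gaussian matrix $\Gamma$ with $k$ rows and a uniform $s\in\{1,\dots,r\}$, and set
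$$x_i=\sigma_{s,i}\,g(\sigma_{s,i}\Gamma v_i).\tag{2.1}$$
Then replace the $x_i$ by independent signs with means $x_i$. This last step does not lower the expected objective, because $q_{ii}\ge0$.

**Lemma 2.5** *Let $Q\in\mathcal K$, and let $X$ be a correlation matrix with $\langle Q,X\rangle>0$. There is an admissible $\nu$ with $\nu_1=\langle Q,X\rangle$ such that (2.1) gives $\mathbb E\,x^TQx\ge\Psi_\nu(g)$ for every $g\in\mathcal G$.*

**Proof:** Given $s$, we have
$$\mathbb E\,xx^T=\sum_{m\text{ odd}}W_m(g)X^{\circ m}+\sum_{m\text{ even}}W_m(g)(X^{\circ m})^{\sigma_s}.$$
Let $\nu$ place mass $(A_s)_{ij}$ at the point $(X^{\sigma_s})_{ij}$, for all $s,i,j$. Then $\nu_m=\sum_s\langle A_s,(X^{\sigma_s})^{\circ m}\rangle\ge0$ by the Schur product theorem. For odd $m$ this equals $\langle Q,X^{\circ m}\rangle$. For even $m$ it is at most $\sum_s\langle Q,(X^{\circ m})^{\sigma_s}\rangle$, because $Q\succeq A_s^{\sigma_s}$. This proves the claim for $\mathcal D_r$.

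For $\mathcal C_r$, a term $aa^T$ of $A_s$ contributes $\|\sum_ia_iw_i^{\otimes m}\|^2$ to $\nu_m$, where $w_i=\sigma_{s,i}v_i$. Take a unit vector $u$ such that $\sum_ia_iw_i$ is a multiple of $u$, and put $\mu=\sum_ia_i\delta_{u^Tw_i}$. Projecting on $u^{\otimes m}$ shows that the contribution is at least $\mu_m^2$, with equality for $m=1$. So we may replace $\nu$ by the sum of these measures $\mu*\mu$. □

Recall that a Unique Games instance is a bipartite graph with a permutation $\pi_{uw}$ of $\{1,\dots,k\}$ on each edge. A labeling $\ell$ satisfies the edge if $\ell(u)=\pi_{uw}(\ell(w))$. The conjecture asserts that for each $\delta>0$ there is a $k$ for which it is NP-hard to tell whether at least a fraction $1-\delta$, or at most a fraction $\delta$, of the edges can be satisfied. *Unique Games hard* means NP-hard under this conjecture.

**Lemma 2.6** *If $\nu$ is admissible for $\mathcal K$, then $\beta(\mathcal K)\le S_r(\nu)/\nu_1$. It is Unique Games hard to approximate $v(QP)$ on $\mathcal K$ within any constant ratio larger than $S_r(\nu)/\nu_1$, even if the decomposition of $Q$ is given.*

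**Proof:** For a function $f(z,y)$ of $z\in\Re^k$ and a uniform $y\in\{-1,1\}^r$, define
$$(L_sf)(z)=\mathbb E_y[y_sf(y_sz,y)],\qquad\Phi(f)=\frac1r\sum_{s=1}^r\int\langle L_sf,U_tL_sf\rangle\,d\nu(t).$$
Split $f_y=f(\cdot,y)$ into its odd and even parts. Then
$$L_sf=\mathbb E_y f_y^{\rm odd}+\mathbb E_y[y_sf_y^{\rm even}].$$
Jensen's inequality in each odd degree, and Bessel's inequality for $y_1,\dots,y_r$ in each even degree, give
$$\Phi(f)\le\mathbb E_y\Psi_\nu(f_y).\tag{2.2}$$
Equality holds if $f$ is odd in $z$ and independent of $y$.

*The ratio.* We discretize in the manner of [7]. Partition $\Re^k$ into finitely many cells. Let $Q$ be the matrix of $\Phi$ on the functions that are constant on each cell for each $y$.

The $s$-th summand of $\Phi$ is positive semidefinite, and it has nonnegative coefficients in the variables $y_sf(z,y)$. Hence $Q\in\mathcal D_r$. If $\nu$ is admissible for $\mathcal C_r$, that summand is a sum of terms $\frac1r\|\int U_tL_sf\,d\mu(t)\|^2$. Each term is an integral of squares of linear forms with nonnegative coefficients in the same variables. The completely positive cone is closed, so $Q\in\mathcal C_r$.

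By (2.2), $v(QP)\le S_r(\nu)$. On the other hand, $\sum_j\Phi(z_j/\sqrt k)=\nu_1$ and $0\le\Phi(f)\le\nu_0\|f\|^2$. For large $k$ the map $z/\sqrt k$ is close in $L^2$ to $z/\|z\|$, and hence to a step function whose values are unit vectors. Such a step function is a solution of $(R)$, with value arbitrarily close to $\nu_1$.

*Hardness.* We use the reduction scheme of [12]. The definition of $\Phi$ and inequality (2.2) remain valid for uniform $z\in\{-1,1\}^k$, with the Walsh expansion in place of the Hermite expansion. Sample vertices as endpoints of a random edge. Introduce sign variables $f_w(z,y)$ for each right vertex $w$, and for each left vertex $u$ put
$$f_u(z,y)=\mathbb E_{w\sim u}f_w(z\circ\pi_{uw},y).$$
Fix $\omega<1$ close to $1$, and take the objective $\mathbb E_u\Phi(U_\omega f_u)$, with $U_\omega$ acting on $z$. Both averaging steps have nonnegative coefficients and leave $y$ unchanged, so the matrix lies in $\mathcal K$. The constant-size matrix of $\int U_t\,d\nu(t)$ can be replaced by an arbitrarily close rational matrix in the same cone.

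If $\ell$ satisfies a fraction $1-\delta$ of the edges, take $f_w=z_{\ell(w)}$. Then $f_u$ is linear, and its coefficient of $z_{\ell(u)}$ is the fraction of satisfied edges at $u$. The objective is therefore at least $\omega^2(1-\delta)^2\nu_1$.

Conversely, suppose that the objective is at least $S_r(\nu)+2\epsilon$. By (2.2), there is a $y$ such that $\Psi_\nu(U_\omega f_u(\cdot,y))>S_r(\nu)+\epsilon$ for at least a fraction $\epsilon/\nu_0$ of the vertices $u$.

We apply the invariance principle [16, Theorem 3.20]. Given $\omega$ and $\epsilon'>0$, it provides $\zeta>0$ and $l$, independent of $k$, with the following property. If all degree-at-most-$l$ influences of $h:\{-1,1\}^k\to[-1,1]$ are at most $\zeta$, then the multilinear polynomial $U_\omega h$, on Gaussian inputs, is within $\epsilon'$ in $L^2$ of a member of $\mathcal G$. This polynomial has the same weights $W_m$ on both spaces, so $\Psi_\nu(U_\omega h)\le S_r(\nu)+2\nu_0\epsilon'$.

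Take $\epsilon'=\epsilon/(2\nu_0)$. Each of the above vertices $u$ then has a coordinate of influence more than $\zeta$, which we choose as its label. By convexity, the corresponding coordinate of $f_w(\cdot,y)$ has influence at least $\zeta/2$ for at least a fraction $\zeta/2$ of the neighbors $w$. Each $w$ has at most $2l/\zeta$ such coordinates, and we choose one at random. The expected fraction of satisfied edges is at least $\epsilon\zeta^2/(4l\nu_0)$, which exceeds $\delta$ when $\delta$ is small. □

**Theorem 2.7** *For every $r\ge1$ and $\mathcal K\in\{\mathcal D_r,\mathcal C_r\}$,*
$$\beta(\mathcal K)=\inf\{S_r(\nu)/\nu_1\mid\nu\text{ admissible for }\mathcal K\}.$$
*Fix $r$ and $\epsilon>0$, let $\mathcal F=\{\mathbf 1\}$, and suppose that $\sigma_1,\dots,\sigma_r$ are given. Then the ratio $\beta(\mathcal K)-\epsilon$ is achieved in expectation in polynomial time, and the ratio $\beta(\mathcal K)+\epsilon$ is Unique Games hard.*

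**Proof:** The formula and the hardness follow from Lemmas 2.5 and 2.6. For the algorithm we need a finite list of functions that serves all admissible $\nu$ with $\nu_1=1$.

If $\nu_0>r$, then $g\equiv1$ serves. For the other measures, the sequences $(\omega^{2m}\nu_m)_m$ form a totally bounded subset of $\ell^\infty$. Each is the moment sequence of an admissible measure $\nu'$, and $\Psi_\nu(U_\omega g)=\Psi_{\nu'}(g)$. Moreover, $\Psi_{\nu'}(g)$ is $1$-Lipschitz in that sequence. Take $\omega$ close to $1$, a fine finite net, and a nearly optimal $g$ for each point of the net. Approximate the functions $U_\omega g$ by rational step functions. The algorithm solves $(R)$, applies (2.1) with each function, and returns the best result. □

The choices $g\equiv1$ and $g=\mathrm{sign}$ give
$$S_r(\nu)\ge\max\Big\{\frac{\nu_0}r,\ \sum_mc_m\nu_m\Big\}.\tag{2.3}$$
Our lower bounds for $\mathcal D_r$ and $\mathcal C_r$ use only (2.3). They are thus achieved by returning the best of $\sigma_1,\dots,\sigma_r$ and a random hyperplane rounding.

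## 3 Sums with few terms

To show that (2.3) can be tight, we need a quadratic form that is maximized both by the constant function and by the sign function.

**Lemma 3.1** *Let $0<t<1$ and $p=\frac2\pi\arcsin t$. For every $g\in\mathcal G$,*
$$\sum_{m\text{ odd}}t^mW_m(g)+p\sum_{m\text{ even}}t^mW_m(g)\le p.\tag{3.1}$$

**Proof:** Put $g^\dagger(z)=-g(-z)$. Twice the left side equals
$$(1+p)\langle g,U_tg\rangle+(1-p)\langle g,U_tg^\dagger\rangle.\tag{3.2}$$
Borell's theorem [3] states that, among functions $g,h$ with values in $[-1,1]$ and prescribed means, $\langle g,U_th\rangle$ is largest for a pair $\mathrm{sign}(z_1-a)$, $\mathrm{sign}(z_1-a')$. If $g=\mathrm{sign}(z_1-a)$, then $g^\dagger=\mathrm{sign}(z_1+a)$. So for a given mean this $g$ maximizes both terms of (3.2). By symmetry we may take $0\le a\le\infty$.

Let $G(a)$ be the resulting value of (3.2). Let $\varphi$ be the standard normal density, $\psi(a)=\int_{-a}^a\varphi$, and $\kappa=\sqrt{(1-t)/(1+t)}<1$. Differentiating the bivariate normal probabilities gives
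$$G'(a)=4\varphi(a)H(a),\qquad H(a)=(1+p)\psi(\kappa a)-(1-p)\psi(a/\kappa).$$
The quotient $\varphi(\kappa a)/\varphi(a/\kappa)$ increases with $a>0$. Hence $H'$ changes sign at most once, from negative to positive. Since $H(0)=0$, the same holds for $H$. Thus $G$ is largest at an endpoint, and $G(0)=G(\infty)=2p$. □

Dividing (3.1) by $t$ and letting $t\to0$ gives an inequality that we need in Section 4:
$$W_1(g)+\frac2\pi W_0(g)\le\frac2\pi.\tag{3.3}$$

**Lemma 3.2** *Let $\theta=\pi/(2r)$. Suppose that $r=2$ and $\nu$ is any measure, or that $r\in\{3,4,5\}$ and $\nu$ is admissible for $\mathcal C_r$. Then*
$$\int\arcsin s\,d\nu(s)\ge\frac{\nu_1}{\cos\theta}-(\tan\theta-\theta)\nu_0.\tag{3.4}$$

**Proof:** We use the following observation twice. Suppose that a function is convex on $[0,1]$ and concave on $[-1,0]$. Then its tangent at a point of $(0,1)$ lies below it on all of $[-1,1]$, provided that it does so at $-1$.

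For $r=2$, apply this to $\arcsin$ at the point $1/\sqrt2$. The condition at $-1$ is $\pi/2\le\sqrt2+1-\pi/4$, which holds. Integrating the tangent inequality gives (3.4).

For $r=3,4,5$, it suffices by linearity to treat $\nu=\mu*\mu$ with $\mu_0=1$. Reflecting $\mu$ if necessary, we may assume $\mu_1\ge0$. Put $t=\sin\theta$, $\tau=\sqrt t$ and
$$b(s)=\arcsin s-s=\sum_{m\ge3}b_ms^m,$$
where $b_m\ge0$. Then (3.4) reads
$$E:=\sum_mb_m\mu_m^2\ge q(\mu_1),\qquad\text{where }q(s)=b(t)+b'(t)(s^2-t).$$
The tangent of $s\mapsto b(\tau s)$ at $s=\tau$ is $\ell(s)=b(t)+\tau b'(t)(s-\tau)$. The condition at $-1$ is
$$\theta+\arcsin\tau\le\frac{\tau+\tau^2}{\cos\theta}.\tag{3.5}$$
For $r=3,4,5$ the left side is at most $1.309$, $1.060$, $0.904$, respectively, and the right side is at least $1.393$, $1.083$, $0.909$. So $b(\tau s)\ge\ell(s)$ on $[-1,1]$. Integration and the Cauchy–Schwarz inequality give
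$$\ell(\mu_1)\le\sum_mb_m\tau^m\mu_m\le\sqrt{b(t)E}.$$
Since $tb'(t)\ge b(t)$, we also have, for every $s$,
$$\frac{\ell(s)^2}{b(t)}\ge b(t)+2\tau b'(t)(s-\tau)+b'(t)(s-\tau)^2=q(s).$$
This proves the claim if $\ell(\mu_1)\ge0$. Otherwise $0\le\mu_1<s_0$, where $s_0$ is the zero of $\ell$, and then $q(\mu_1)\le q(s_0)\le0\le E$. □

**Theorem 3.3** *For every $r\ge1$,*
$$\beta(\mathcal D_r)\le\beta(\mathcal C_r)\le\frac1{r\sin\frac\pi{2r}}.$$
*The right side equals $\beta(\mathcal D_r)$ for $r\le2$, and it equals $\beta(\mathcal C_r)$ for $r\le5$. In particular, $\beta(\mathcal D_2)=1/\sqrt2$ and $\beta(\mathcal C_3)=2/3$.*

**Proof:** For $r=1$, (2.3) gives $S_1(\nu)\ge\nu_0\ge\nu_1$, so both ratios are $1$, as in [23].

Let $r\ge2$, $\theta=\pi/(2r)$ and $t=\sin\theta$. The measure $\delta_t=\delta_{\sqrt t}*\delta_{\sqrt t}$ is admissible for $\mathcal C_r$. Lemma 3.1, with $p=1/r$, gives $S_r(\delta_t)\le1/r$. The upper bound follows from Theorem 2.7.

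In the cases of Lemma 3.2, write $S=S_r(\nu)$. By (2.3) and (3.4),
$$\frac\pi2S\ge\frac{\nu_1}{\cos\theta}-(\tan\theta-\theta)rS.$$
Since $r\theta=\pi/2$, this says that $S\ge\nu_1/(r\sin\theta)$. □

Lemma 3.1 also determines the ratio when $M^+$ is replaced, in the cone of Xu and Zhang, by all doubly nonnegative matrices.

**Theorem 3.4** *We have $\beta(\mathcal M)=\alpha/(2-\alpha)$. For $\mathcal F=\{\mathbf 1\}$, the better of $\mathbf 1$ and a random hyperplane rounding achieves this ratio in expectation. Any larger constant ratio is Unique Games hard.*

**Proof:** Let $Q=A+M$, and let $X$ be a correlation matrix. By [22, Lemma 2.7], $\frac2\pi\langle M,\arcsin X\rangle\ge\alpha\langle M,X\rangle$. To the entries of $A$ we apply the inequality $\frac2\pi\arcsin s\ge\alpha s-(1-\alpha)$ of [10]. Since $\mathbf 1^TA\mathbf 1\le\mathbf 1^TQ\mathbf 1$, we obtain
$$\frac2\pi\langle Q,\arcsin X\rangle+(1-\alpha)\mathbf 1^TQ\mathbf 1\ge\alpha\langle Q,X\rangle.$$
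This gives the lower bound and the algorithm.

For the converse, let $t=0.689\cdots$ be the point where $p=\frac2\pi\arcsin t$ satisfies $1+p=\alpha(1+t)$. Consider
$$\Phi(f)=(1+p)\langle f,U_tf\rangle+(1-p)\big(\|f\|^2-\langle f,U_{-t}f\rangle\big).$$
On step functions the first term is doubly nonnegative and the second is a graph Laplacian. Write $\Lambda(f)$ for the left side of (3.1). Then $\Phi(f)=(1-p)\|f\|^2+2\Lambda(f)$, so $\Phi\le1+p=\alpha(1+t)$ on $\mathcal G$. A linear function of unit norm has value $1-p+2t=(2-\alpha)(1+t)$. Discretizing as in Lemma 2.6 gives $\beta(\mathcal M)\le\alpha/(2-\alpha)$.

For hardness, use the reduction of Lemma 2.6 without the variable $y$, and with the objective
$$(1-p)\,\mathbb E_w\|f_w\|^2+2\,\mathbb E_u\Lambda(U_\omega f_u).$$
This is again a doubly nonnegative form plus a Laplacian. Its first term equals $1-p$ on sign vectors. The analysis in Lemma 2.6, with $\Lambda$ in place of $\Psi_\nu$, shows that it is hard to distinguish values at least $1-p+2t-\epsilon$ from values at most $1+p+\epsilon$. □

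## 4 Further analysis of sums with many terms

The expression in Theorem 3.3 tends to $2/\pi$ at the rate $r^{-2}$, and one might expect it to be the ratio for all $r$. However, (3.5) fails at $r=6$, and we now show that the true convergence is much faster.

By (2.3), a bad measure with $\nu_1=1$ must have mass at most about $2r/\pi$ and very small higher odd moments. Méla [15] constructed signed measures of total variation $O(\log(1/\epsilon))$ whose first moment is $1$ and whose higher odd moments are at most $\epsilon$ in absolute value. We need a sharp form of this trade-off, together with control of the even moments. We work with the map $x=\operatorname{artanh}t$, which sends the unit disc onto the strip $|\mathrm{Im}\,x|<\pi/4$.

**Lemma 4.1** *Let $w$ be a polynomial with $w(\pm i)=0$, and let $T_\pm$ be the upper and lower halves of the unit circle. For all integers $m$ and all real $\lambda$ with $|\lambda|\ge1$,*
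$$\Big|\int_{T_\pm}t^mw(t)e^{i\lambda\operatorname{artanh}t}\,dt\Big|\le C_w|\lambda|^{-1/2}e^{\mp\pi\lambda/4},$$
*where $C_w$ depends only on $w$.*

**Proof:** On $T_+$ we have $\operatorname{artanh}e^{i\phi}=\xi(\phi)+i\pi/4$, where $\xi(\phi)=\frac12\log\cot(\phi/2)$. The phase $\lambda\xi(\phi)+(m+1)\phi$ has second derivative $\lambda\cos\phi/(2\sin^2\phi)$.

Split $(0,\pi)$ into intervals on which $|\phi-\pi/2|$ has order $2^{-j}$, for $j\ge0$. On such an interval the second derivative is at least $c|\lambda|2^{-j}$ in absolute value, and the supremum and total variation of $w(e^{i\phi})$ are at most $C_w2^{-j}$. Van der Corput's lemma [21, Chapter VIII] bounds the oscillatory integral over the interval by $C_w(|\lambda|2^{-j})^{-1/2}2^{-j}$. Now sum over $j$. The lower half is treated in the same way. □

The next lemma supplies the test function for the lower bounds.

**Lemma 4.2** *For $N\ge1$, the odd function*
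$$P(t)=(1-t^4)^3\sin(N\operatorname{artanh}t)=\sum_mp_mt^m$$
*satisfies $|P|\le1$ on $[-1,1]$, $p_1=N$, and*
$$|p_m|\le CN^{-1/2}e^{\pi N/4}\min\{1,N^2/m^2\}.$$

**Proof:** The first two claims are clear. Both $P$ and $P''$ are finite sums of terms $N^jw(t)e^{\pm iN\operatorname{artanh}t}$, where each $w$ is a fixed polynomial divisible by $1-t^4$. Here $j=0$ for $P$ and $j\le2$ for $P''$. In particular, both functions extend continuously to the closed disc. Cauchy's formula and Lemma 4.1 give $|p_m|\le CN^{-1/2}e^{\pi N/4}$ and $m(m-1)|p_m|\le CN^{3/2}e^{\pi N/4}$. □

The matching measure is a damped version of the classical interpolation formula for the derivative of a function of exponential type [1, Chapter 11].

**Lemma 4.3** *Let $N\ge1$ and $\eta=N^{-1/2}e^{-\pi N/4}$. There is a measure $\mu$ with*
$$\mu_0\le N,\qquad\sum_{m\text{ even}}m\mu_m\le C,\qquad|\mu_1-1|\le C\eta/N,$$
*and $|\mu_m|\le C\eta\min\{1,m/N\}$ for all odd $m\ge3$.*

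**Proof:** For $j\in\mathbb Z$ put
$$x_j=\frac{(j-\frac12)\pi}N,\qquad t_j=\tanh x_j,\qquad a_j=\frac{(-1)^{j-1}(1-t_j^4)^2}{N\sinh^2x_j}.$$
Let $\mu$ place mass $|a_j|$ at $\mathrm{sign}(a_j)t_j$. Then $\mu_0\le\sum_j1/(Nx_j^2)=N$. Also, $\sum_{m\text{ even}}mt_j^m=2\sinh^2x_j\cosh^2x_j$, so
$$\sum_{m\text{ even}}m\mu_m\le\frac8N\sum_j\frac1{\cosh^2x_j}\le C.$$

Let $m$ be odd, so that $\mu_m=\sum_ja_jt_j^m$. Put $\epsilon_1=\mu_1-1$, and $\epsilon_m=\mu_m$ for $m\ge3$. In the strip $|\mathrm{Im}\,x|<\pi/2$, consider
$$F(x)=\frac{\tanh^mx\,(1-\tanh^4x)^2}{\sinh^2x\,\cos Nx}.$$
Its residue at $x_j$ is $-a_jt_j^m$. It has residue $1$ at the origin if $m=1$, and it has no other poles. Integrate around rectangles with vertical sides at $\mathrm{Re}\,x=\pm l\pi/N$, where $|\cos Nx|\ge1$, and let the integer $l$ tend to infinity. For each $0<h<\pi/2$, we find that $-2\pi i\epsilon_m$ is the integral of $F$ over the boundary of the strip $|\mathrm{Im}\,x|\le h$.

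First take $h=\pi/4$ and substitute $t=\tanh x$. The integral becomes
$$\oint_{|t|=1}\frac{t^{m-2}(1-t^4)^2}{\cos(N\operatorname{artanh}t)}\,dt.$$
On $T_\pm$, expand $1/\cos Nx=2\sum_{l\ge0}(-1)^le^{\pm i(2l+1)Nx}$. Lemma 4.1 then gives $|\epsilon_m|\le C\eta$ for all odd $m$.

Next take $h=\pi/3$. On these two lines $|\tanh x|\le\sqrt3$, $|\cos Nx|\ge\sinh(\pi N/3)$, and $|\sinh x|^{-2}$ is integrable. Hence $|\epsilon_m|\le C3^{m/2}e^{-\pi N/3}$. For $m\le N/4$ this is at most $Ce^{-\pi N/4-N/10}\le C\eta/N$. The two estimates together prove the lemma. □

It remains to control $\Psi_\nu(g)$ for all $g\in\mathcal G$. The even moments of $\mu$ are far larger than the gain we wish to estimate. The next lemma absorbs their contribution by lowering the mass by a constant.

**Lemma 4.4** *For every $B>0$ there is a constant $C_B$ with the following property. Let $\nu$ have nonnegative moments, with $\nu_1=1$ and $\nu_0\le\frac2\pi(r-C_B)$. Suppose that $\nu_m\le\zeta+\kappa_m$ for all $m\ge2$, where $\zeta,\kappa_m\ge0$, $\kappa_m=0$ for odd $m$, and $\sum_mm\kappa_m\le B$. Then*
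$$S_r(\nu)\le\frac2\pi+2\sum_{m\ge3}c_m\nu_m+Cr\zeta^2.$$

**Proof:** Let $g\in\mathcal G$. Rotate so that its linear part is $az_1$ with $a\ge0$. Put
$$\Delta=\frac2\pi-a^2\ge0,\qquad u=\mathrm{sign}(z_1)-g.$$
Then $|u|\le2$ and $z_1u\ge0$, so $\mathbb E|z_1u|=\sqrt{2/\pi}-a\le C\Delta$.

Fix $z'=(z_2,\dots,z_k)$, and write $d(z')=\mathbb E_{z_1}|z_1u|$. Splitting at $|z_1|=\sqrt{d(z')}$ gives $\mathbb E_{z_1}|u|\le C\sqrt{d(z')}$. Averaging over $z'$ yields the familiar stability estimate (cf. [14])
$$\|u\|^2\le C\sqrt\Delta.\tag{4.1}$$

We need a better bound in each single degree. The normalized Hermite polynomials $h_j$ are bounded on $[-1,1]$, uniformly in $j$, by Cramér's inequality. Use this for $|z_1|\le1$. For $|z_1|>1$, use the Cauchy–Schwarz inequality and $u^2\le2|z_1u|$. We get $|\mathbb E_{z_1}[u\,h_j(z_1)]|\le C\sqrt{d(z')}$ for all $j$. Therefore
$$W_m(u)\le\sum_{j=0}^m\mathbb E_{z'}\big(\mathbb E_{z_1}[u\,h_j(z_1)]\big)^2\le C(m+1)\Delta.\tag{4.2}$$

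By (3.3), the degrees $0$ and $1$ contribute at most
$$a^2+\Big(1-\frac{C_B}r\Big)\Delta=\frac2\pi-\frac{C_B\Delta}r$$
to $\Psi_\nu(g)$. For even $m$ we have $W_m(g)=W_m(u)$, and for odd $m$ we have $W_m(g)\le2c_m+2W_m(u)$. Apply (4.1) to the terms with $\zeta$, and (4.2) to the terms with $\kappa_m$. This gives
$$\Psi_\nu(g)\le\frac2\pi+2\sum_{m\ge3}c_m\nu_m+C\zeta\sqrt\Delta-\frac{(C_B-CB)\Delta}r.$$
Choose $C_B=CB+1$ and maximize over $\Delta\ge0$. □

**Theorem 4.5** *There are absolute constants $c,C>0$ such that, for all $r\ge1$,*
$$c\,r^{-1}e^{-r/2}\le\beta(\mathcal D_r)-\frac2\pi\le C\,r^{-1}e^{-r/2}$$
*and*
$$c\,r^{-3/4}e^{-\sqrt{\pi r/2}}\le\beta(\mathcal C_r)-\frac2\pi\le C\,r^{-3/4}e^{-\sqrt{\pi r/2}}.$$

**Proof:** We use the formula of Theorem 2.7.

*Lower bounds.* Let $\nu$ be admissible with $\nu_1=1$, and write $S_r(\nu)=2/\pi+\epsilon$. By (2.3),
$$\nu_0\le\frac{2r}\pi+r\epsilon,\qquad0\le\sum_{m\ge3}c_m\nu_m\le\epsilon.\tag{4.3}$$

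For $\mathcal D_r$, apply Lemma 4.2 with $N=2r/\pi+1$. It gives $|p_m|\le CNe^{\pi N/4}c_m$, so
$$\nu_0\ge\int P\,d\nu\ge N-CNe^{\pi N/4}\epsilon.$$
Together with (4.3), this yields $1\le Cre^{r/2}\epsilon$.

For $\mathcal C_r$, take $N=\sqrt{2r/\pi}+1$. Lemma 4.2 gives
$$K^2:=\sum_{m\ge3,\ m\text{ odd}}\frac{p_m^2}{c_m}\le CN^{3/2}e^{\pi N/2}.$$
For each summand $\mu*\mu$ of $\nu$, the inequality $|\int P\,d\mu|\le\mu_0$ implies
$$N|\mu_1|\le\mu_0+K\Big(\sum_{m\ge3}c_m\mu_m^2\Big)^{1/2}.$$
Take Euclidean norms over the summands and use (4.3). Then
$$N\le\sqrt{\nu_0}+K\sqrt\epsilon\le\sqrt{2r/\pi}+(\sqrt r+K)\sqrt\epsilon.$$
Hence $\epsilon\ge cN^{-3/2}e^{-\pi N/2}$, which is the stated bound.

*Upper bounds.* We may assume that $r$ is large. Take $\mu$ and $\eta$ from Lemma 4.3, with $N$ specified below, and note that
$$\sum_mc_m\min\{1,m/N\}\le CN^{-1/2}.\tag{4.4}$$

For $\mathcal D_r$, we make the odd moments nonnegative by setting
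$$\nu=\mu+C_1\eta\,(\delta_1+\delta_{-1+1/N}).$$
This adds $C_1\eta(1-(1-1/N)^m)$ to each odd moment, and $1-(1-1/N)^m$ lies between $\frac12\min\{1,m/N\}$ and $\min\{1,m/N\}$. For a large enough constant $C_1$, we therefore have $\nu_1\ge1$ and
$$0\le\nu_m\le C\eta\min\{1,m/N\}\qquad\text{for odd }m\ge3.$$
For even $m$ we have $\nu_m\le\mu_m+2C_1\eta$. Divide $\nu$ by $\nu_1$, which preserves these upper bounds.

Take $N=2r/\pi-C_2$ with a large enough constant $C_2$. Then Lemma 4.4 applies with $\zeta=C\eta$, and with $\kappa_m=\mu_m$ for even $m$. By (4.4),
$$S_r(\nu)-\frac2\pi\le C\eta N^{-1/2}+Cr\eta^2\le Cr^{-1}e^{-r/2}.$$

For $\mathcal C_r$, take $N=\sqrt{2r/\pi}-1$ and $\nu=(\mu/\mu_1)*(\mu/\mu_1)$. Then $\nu_1=1$ and
$$\nu_0\le N^2+C\le\frac{2r}\pi-c\sqrt r.$$
Moreover, $\sum_{m\text{ even}}m\nu_m\le C$, and $\nu_m\le C\eta^2\min\{1,m/N\}$ for odd $m\ge3$. Lemma 4.4 with $\zeta=C\eta^2$, together with (4.4), gives
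$$S_r(\nu)-\frac2\pi\le C\eta^2N^{-1/2}+Cr\eta^4\le Cr^{-3/4}e^{-\sqrt{\pi r/2}}.$$
This completes the proof. □

To summarize, adding two exactly solvable positive semidefinite objectives of Zhang's type already lowers the ratio to $1/\sqrt2$, well below $\alpha$. Any fixed number of summands retains an advantage over $2/\pi$, and Theorem 4.5 determines that advantage up to a constant factor.

Two questions remain. We do not have closed forms for $\beta(\mathcal D_r)$ when $r\ge3$, or for $\beta(\mathcal C_r)$ when $r\ge6$. Also, the bounds on $v(QP)/v(R)$ require only that the sign vectors exist, whereas the rounding uses them. We do not know whether equally good solutions can be found efficiently from $Q$ alone.
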